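# How Many Billboard Updates Does Low Rank Plus Sparse Personalization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Private personalization methods repeatedly poll their users and post a noisy aggregate on a public billboard. Polls are slow and users are plentiful, so one would like to trade polls for users. If user parameters share a low rank structure and nothing else, this works: one poll of sufficiently many users is enough. We show that it stops working once users have sparse personal components, as in the low rank plus sparse (LRS) model of Pal et al. (2022).

Suppose the shared rank is $r$, each user has $m$ samples and fine-tunes $k$ coordinates, and each coordinate is fine-tuned by at most a fraction $\zeta/t$ of the $t$ users. In the few-shot regime, the best possible factor by which one billboard update reduces the error is $\gamma=\sqrt{r\zeta k/(mt)}$, up to factors polynomial in the number of updates and in logarithms. An efficient protocol attains this factor without initialization. The lower bound holds for every protocol based on Gaussian-noised sums, locally private messages or short messages. It allows unlimited computation, and the same users may speak in every round. As a consequence, for every fixed $L$, saving one of $L+1$ updates can raise the number of users from polynomial in the dimension $d$ to $\exp(d^{\Omega(1)})$.

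## 1 Introduction

A large recommendation system has many users and few samples from each. Pal et al. (2022) model the parameter of user $i$ as $\theta_i=Uw_i+b_i\in\mathbb R^d$, where $U$ is a shared rank-$r$ representation and $b_i$ is a personal $k$-sparse vector. Their private algorithm alternates between two steps. Users fit their personal parameters against the current billboard, and then a noisy sum of clipped statistics updates the billboard. The number of updates grows logarithmically with the target precision.

Every update requires contacting the whole population again. This raises a question about the model rather than about any one algorithm:

> *How accurate can LRS personalization be after $L$ billboard updates, and can more users substitute for more updates?*

Without sparse components, the average of $\theta_i\theta_i^{\mathsf T}$ has range $\operatorname{span}(U)$, and it can be estimated in one round (Tripuraneni et al., 2021). Sparse components bias this moment. One might hope to remove the bias with higher moments, histograms, or local fits against many candidate models, since the messages may have any dimension. We show that no such scheme helps by more than logarithmic factors.

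**Theorem (Informal).** *Suppose labels are noiseless, the coordinates are fine-tuned equally often ($\zeta=kt/d$), $k\ge\log(dt)$, and $(r+k)\log(dt)\ll m\le d/(2r)$. Fix $L$. Once $t$ exceeds a polynomial in $d$, the optimal worst-case error $\|\hat\theta_i-\theta_i\|_2$ after $L$ updates is*
$$\widetilde\Theta\bigg(\Big(k\sqrt{\tfrac{r}{md}}\Big)^{L}\bigg),$$
*where $\widetilde\Theta$ hides powers of $\log(dt)$.*

The rate has a simple interpretation. To a user with $m\ll d$ samples, a billboard error of size $\epsilon$ looks like label noise. The user therefore cannot resolve personal entries smaller than $\epsilon/\sqrt m$. These entries form a matrix of operator norm up to $\epsilon\sqrt{k\zeta/m}$, against a shared signal of strength $\sqrt{t/r}$. The ratio is $\gamma\epsilon$. The main work is to prove that this obstruction binds every protocol in every round.

### 1.1 Other Related Work

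**Comparison with private personalization.** Jain et al. (2021) and Snedeker et al. (2025) study a shared representation without sparse components. Pal et al. (2022) prove geometric convergence for LRS from a warm start. We know of no earlier lower bound on the number of rounds for LRS.

**Comparison with lower bounds on interaction.** Smith et al. (2017) prove round lower bounds for private optimization with neighborhood-based oracles. Dagan and Feldman (2020) use moment matching to prove exponential lower bounds for one-round locally private learning, and they ask about more rounds. Joseph et al. (2020) separate consecutive numbers of rounds using pointer chasing, when each user speaks once. Zhang et al. (2026) give a polynomial gap between one and two rounds for shuffled sparse regression. Our bounds determine the error for each number of rounds, and they cover central noise and users who speak repeatedly.

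**Sources of the techniques.** Hiding a null location by matching low frequencies is due to Cai and Jin (2010) and Kotekal and Gao (2024). In their setting, Gaussian observation noise removes the high frequencies. Here there need be no noise, and the unlearned part of the shared model plays its role. The Fourier average in Lemma 2 is classical in projection theory (Kaufman, 1968). Instances that reveal one level per round go back to Nemirovski (1994). Replacing users one at a time appears in Cheu and Ullman (2021).

Our algorithm combines the entrywise control of Netrapalli et al. (2014) and Pal et al. (2022), hard thresholding (Blumensath and Davies, 2009), local debiasing (Lee et al., 2017), and products of independent half-sample estimates (Kong et al., 2020).

### 1.2 Preliminaries: Billboard Protocols

User $i\in[t]$ holds a data set $Z_i$. All maps below are measurable.

**Definition 1.** An *$L$-update protocol with budget $\rho>0$* starts from a public random seed $H_0$. For $\ell=1,\dots,L$, the transcript $H_\ell$ consists of $H_{\ell-1}$ and one update. There are two kinds of protocol.

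* **Aggregate.** The update is $\sum_i\phi_{i,\ell}(Z_i,H_{\ell-1})+\mathcal N(0,\frac{L}{2\rho}I)$. The maps $\phi_{i,\ell}$ take values in the Euclidean unit ball of any finite dimension.
* **Local.** The users independently post one message each. Given $(Z_i,H_{\ell-1})$, the message of user $i$ has density at most $e^\rho$ with respect to a reference law that depends only on $(i,H_{\ell-1})$.

At the end, user $i$ computes $\hat\theta_i$ from $(Z_i,H_L)$.

Aggregate protocols are $\rho$-zCDP at the user level (Bun and Steinke, 2016). After rescaling, the private updates of Pal et al. have this form with $\rho=\sigma_{\mathsf{DP}}^{-2}$. Local protocols include those whose messages are $\rho$-differentially private, and those whose messages have at most $\rho/\log 2$ bits.

A curator who stores all raw data could iterate internally and publish once. Definition 1 excludes such a curator.

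## 2 Linear LRS with a Limited Number of Updates

### 2.1 Problem Statement and Algorithm

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|A\|_{2,\infty}$ is the largest row norm of $A$. The map $\operatorname{clip}_\tau$ truncates each coordinate to $[-\tau,\tau]$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

User $i$ holds $Z_i=(X_i,y_i)$, where
$$y_i=X_i\theta_i+z_i,\qquad \theta_i=Uw_i+b_i .$$
The matrices $X_i\in\mathbb R^{m\times d}$ have standard Gaussian entries and $z_i\sim\mathcal N(0,\sigma^2I)$, all independently. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. The excess risk of user $i$ is $\|\hat\theta_i-\theta_i\|^2$.

**Algorithm 1 (Clipped Moments).** The inputs $\tau_\ell,\epsilon_\ell$ are specified in (4). Each user splits its samples into $3L+1$ batches of size $n=\lfloor m/(3L+1)\rfloor$ and uses each batch once. Set $P_0=0$. For $\ell=1,\dots,L$:

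1. Each user computes $(\hat f,\hat b)=\mathsf{Fit}(P_{\ell-1},\epsilon_{\ell-1})$ on one batch.
2. On each of two further batches $(X,y)$, the user computes
$$\hat f+\operatorname{clip}_{\tau_\ell}\Big(\hat b+\tfrac1nX^{\mathsf T}\big(y-X(\hat f+\hat b)\big)\Big).$$
Call the two results $v$ and $v'$.
3. The user sends $vv'^{\mathsf T}/(4d)$, projected onto the Frobenius unit ball. In the local version, it first adds Laplace noise of scale $2d/\rho$ to each entry of the projected matrix.
4. $P_\ell$ is the projector onto the top $r$ eigenvectors of the symmetrized noisy sum.

Finally, each user outputs $\hat f+\hat b$, where $(\hat f,\hat b)=\mathsf{Fit}(P_L,\epsilon_L)$.

**Algorithm 2 ($\mathsf{Fit}(P,\epsilon)$ on a batch $(X,y)$).** Let $\hat U$ be an orthonormal basis of the range of $P$, and put $A=n^{-1/2}X[\hat U\ \ I]$. Starting from $x=(w,b)=0$, repeat $\lceil\log_2(3/\epsilon)\rceil$ times:

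1. Replace $x$ by $x+A^{\mathsf T}(n^{-1/2}y-Ax)$.
2. Keep only the $k$ largest entries of $b$ in absolute value.

Return $(\hat Uw,b)$.

### 2.2 Theoretical Guarantees and Analysis

We use the two assumptions of Pal et al., with the parameters normalized to have norm at most one.

**Assumption A1.** The matrix $B=[b_1\cdots b_t]$ has at most $k$ nonzeros per column and at most $\zeta$ per row, and $\|b_i\|\le1$.

**Assumption A2.** $\|w_i\|\le1$, $\ \sum_iw_iw_i^{\mathsf T}\succeq\frac{t}{\mu r}I$, and $\|U\|_{2,\infty}^2\le\frac{\mu r}{d}$.

Throughout the paper,
$$2rm\le d,\qquad \frac kd\le\frac\zeta t\le\frac{k}{2rm},\qquad \gamma:=\sqrt{\frac{r\zeta k}{mt}} .\tag{1}$$
The condition $\zeta/t\ge k/d$ only says that there is room for every user to fine-tune $k$ coordinates. The other two conditions define our few-shot regime.

**Theorem 1.** *Let A1, A2 and (1) hold, with $\sigma\le1$, $L\ge1$ and $m\ge C\mu L(r+k)\log(dt)$. Put $\mathsf S=(1+\chi)d^2\sqrt{\mu/t}$, where $\chi=\sqrt{dL/(\rho t)}$ for the aggregate version and $\chi=d^2/\rho$ for the local version. Suppose $\mathsf S\le c$. Then Algorithm 1 runs in polynomial time and, with probability at least $1-1/(dt)$,*
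$$\max_i\|\hat\theta_i-\theta_i\|\le\Big(C\mu\gamma\sqrt{L\log(dt)}\Big)^L+C\sigma\sqrt{\frac{\mu L(r+k)\log(dt)}{m}}+C\,\mathsf S .$$

The second term is the usual cost of fitting $r+k$ personal parameters. The third vanishes as $t\to\infty$. When $k=\zeta=0$, the first term is zero and one update suffices. The proof is in Appendix C.

## 3 Lower Bound: Users Cannot Replace Updates

**Theorem 2.** *Let (1) hold, with $\mu\ge32$, $\sigma\ge0$ and $L\ge1$. Put $K=\lceil C(L\log(dt)+L^3\rho)\rceil$. Suppose that $\min(k,\zeta)\ge\log(dt)$ and $m\ge\max(k,K)$. For every $L$-update protocol with budget $\rho$, there are parameters satisfying A1 and A2 for which, with probability at least $1-1/(dt)$,*
$$\min_i\|\hat\theta_i-\theta_i\|\ \ge\ c\sqrt{\frac{kt}{K\zeta d}}\ \Big(\frac{c\,\gamma}{LK^2}\Big)^{L}.$$

The bound holds for all users simultaneously. The factor $\sqrt{kt/(\zeta d)}$ does not depend on $L$, and it equals one when $\zeta=kt/d$. Theorems 1 and 2 together give the informal theorem. They also give a separation at every number of updates.

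**Corollary 1.** *Fix $L\ge1$ and let $d$ be a large even square. Take $r=1$, $k=\sqrt d$, $m=d/2$, $\sigma=0$, $\mu=32$, $\rho=1$, $t\ge d$ and $\zeta=kt/d$. Consider the target error $d^{-L/2-1/4}$. For either kind of protocol, $t=d^{L+9}$ users suffice with $L+1$ updates. With $L$ updates, $t\ge\exp(c_Ld^{1/(8L+2)})$ users are necessary, where $c_L>0$ depends only on $L$.*

*Proof.* Here $\gamma=\sqrt{2/d}$. With $L+1$ updates and $t=d^{L+9}$, Theorem 1 gives error $\widetilde O(d^{-L/2-1/2})$. If $\log t\le c_Ld^{1/(8L+2)}$, Theorem 2 applies and gives error $\Omega_L(d^{-L/2}K^{-2L-1/2})$. This exceeds the target when $c_L$ is small. ∎

**Remark 1 (Logarithmically many updates).** If $1/\gamma$ and $K$ are polylogarithmic in $d$, Theorem 2 shows that error $1/d$ requires $\Omega(\log d/\log\log d)$ updates. In this regime, no protocol improves on the logarithmic iteration count of Pal et al. by more than a $\log\log d$ factor.

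**Technical Challenges:** The hard shared vector is a sum of Gaussian levels with geometrically decreasing scales. The sparse components cancel the low frequencies of every level after the first. Two difficulties remain.

First, labels may be noiseless, so the high frequencies are present in the data. We show that a query chosen without knowing one level cannot see the high frequencies of later levels (Appendix A).

Second, the users' data become dependent once a sum has been posted, so the usual simulation by statistical queries does not apply. We split the Gaussian noise into $L$ parts and spend one part on each step of an induction (Appendix B).

## 4 Conclusion and Future Work

Sparse fine-tuning adds little to a user's sample complexity, but it forces interaction. Each billboard update gains a factor of about $\gamma$, and extra users change this factor only logarithmically.

**Limitations:** The results are theoretical and concern Gaussian covariates. The upper and lower contraction factors differ by a polynomial in $L$, $\log(dt)$, $\mu$ and $\rho$. Theorem 1 optimizes the number of updates and needs more users than the guarantee of Pal et al. When $\zeta/t>k/(2rm)$, Theorem 2 still applies with $\zeta$ reduced to the boundary, where $\gamma\asymp k/m$. We do not prove a matching upper bound there.

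## A Warm-Up: Hiding One Coordinate from One Query

Let $K\ge8$ be an integer. Call a signed measure $\kappa$ on $\mathbb R$ *flat* if:

* it is supported on $[-K,K]$;
* $|\kappa|(\mathbb R)\le2$;
* $\hat\kappa(\omega)=\int e^{\mathrm i\omega a}\kappa(da)$ satisfies $|\hat\kappa(\omega)|\le4^{-K}$ for $|\omega|\le1$.

The first lemma says that rare fine-tuning can conceal a shared value at low frequencies.

**Lemma 1.** *Let $0<\beta<1$. For $|a|\le\beta/(6K)$ there are probability measures $\nu_a$ on $\{-K,\dots,K\}$ such that, with $\pi_a=(1-\beta)\delta_a+\beta\nu_a$, the difference $\pi_a-\pi_0$ is flat.*

*Proof.* Let $p_q$ be the Lagrange basis polynomials for the nodes $q=-K,\dots,K$. For $q\neq0$,
$$|p_q(a)|=\frac{|a|\prod_{j=1}^K(j^2-a^2)}{|a-q|\,(K+q)!\,(K-q)!}\le2|a| .$$
Also $|1-p_0(a)|=1-\prod_{j=1}^K(1-a^2/j^2)\le2|a|$. Define
$$\nu_a(q)=\frac1{2K+1}+\frac{1-\beta}{\beta}\big(\mathbf 1_{q=0}-p_q(a)\big).$$
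These numbers are nonnegative because $2|a|/\beta\le1/(3K)$. They sum to one because $\sum_qp_q=1$.

We have $\pi_a-\pi_0=(1-\beta)(\delta_a-\sum_qp_q(a)\delta_q)$. Apply the interpolation error formula to $\cos(\omega\,\cdot)$ and $\sin(\omega\,\cdot)$. For $|\omega|\le1$, it bounds the Fourier transform by $\sqrt2\,|a|\,(K!)^2/(2K+1)!\le4^{-K}$. ∎

Next we show that an unknown Gaussian parameter suppresses the high frequencies. We begin with one noiseless sample.

**Lemma 2.** *Let $n\ge K/2$ and $0<w\le\sqrt{n/K}$, and let $\kappa$ be flat. Let $x,g\sim\mathcal N(0,I_n)$ be independent. For all functions $\varepsilon,\psi$ with values in $[-1,1]$,*
$$\Big|\,\mathbb E\ \varepsilon(g)\int\psi\big(x,\langle x,g\rangle+wa\big)\,\kappa(da)\Big|\le Ce^{-K/12}.$$

*Proof.* Weight the law of $g$ by $\varepsilon(g)$, and let $p_x$ be the signed density of its image under $\langle x,\cdot\rangle$. Then $|p_x|$ is at most the density of $\mathcal N(0,\|x\|^2)$. Let $\kappa_w$ be the image of $\kappa$ under $a\mapsto wa$. The quantity to be bounded is at most $\mathbb E_x\|p_x*\kappa_w\|_{L^1}$.

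With $g'$ an independent copy of $g$,
$$\mathbb E_x|\hat p_x(\omega)|^2=\mathbb E\,\varepsilon(g)\varepsilon(g')e^{-\omega^2\|g-g'\|^2/2}\le(1+2\omega^2)^{-n/2}.$$
For every $\omega$,
$$(1+2\omega^2)^{-n/4}\,|\hat\kappa(w\omega)|^2\le4e^{-K/5}.$$
If $\omega^2\le K/n$, this follows from flatness. Otherwise use $|\hat\kappa|\le2$ and $\log(1+2K/n)\ge0.8K/n$, which holds since $2K/n\le4$. Plancherel's identity and $(1+2\omega^2)^{n/4}\ge1+n\omega^2/2$ now give
$$\mathbb E_x\|p_x*\kappa_w\|_{L^2}^2\le\frac{4e^{-K/5}}{2\pi}\int\frac{d\omega}{1+n\omega^2/2}\le\frac{3e^{-K/5}}{\sqrt n}.$$
By Cauchy–Schwarz, the interval $[-2\sqrt{nK},2\sqrt{nK}]$ contributes at most $\sqrt{12}\,K^{1/4}e^{-K/10}$ to the expected $L^1$ norm.

The measure $\kappa_w$ is supported on $[-\sqrt{nK},\sqrt{nK}]$. Hence the rest of the line contributes at most $2\Pr(|\langle x,g\rangle|>\sqrt{nK})\le4e^{-K/4}$. The last step uses $\mathbb Ee^{u\langle x,g\rangle}=(1-u^2)^{-n/2}\le e^{nu^2}$ at $u=\frac12\sqrt{K/n}$. ∎

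**Lemma 3.** *Let $K\le m\le D/2$ and $\Delta=\frac14\sqrt{D/(mK)}$. Let $G\subseteq[d]$ have size at least $3D/4$, and let $g$ be standard Gaussian on $\mathbb R^G\subseteq\mathbb R^d$. Let $X\in\mathbb R^{m\times d}$ be an independent standard Gaussian matrix. For every $j\in[d]$, $0<\Delta'\le\Delta$, flat $\kappa$ and $|\psi|\le1$,*
$$\mathbb E_g\Big|\,\mathbb E_X\int\psi\big(X,X(g+\Delta'a\,e_j)\big)\,\kappa(da)\Big|\le Ce^{-K/12}.$$

*Proof.* Replace the absolute value by multiplication with a sign $\varepsilon(g)$. Let $h$ be column $j$ of $X$. The event $\|h\|>2\sqrt m$ contributes at most $2e^{-m/2}$, so assume it does not occur.

Choose an orthogonal matrix $R$, depending only on $h$, with $Rh=\|h\|e_1$. The matrix $RX_{G\setminus\{j\}}$ is standard Gaussian and independent of the other columns of $X$. Let $x$ be its first row and let $X'$ consist of its other $m-1$ rows. The kernel of $X'$ has dimension at least $|G|-m\ge D/4$. Choose a subspace $E$ of this kernel, depending only on $X'$, with dimension $n=\lceil D/4\rceil$.

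Condition on everything except the projections $x_E$ and $g_E$. These remain independent standard Gaussians on $E$. Now $X$ is a function of $x_E$, and $\varepsilon(g)$ is a function of $g_E$. The last $m-1$ coordinates of $RX(g+\Delta'ae_j)$ are fixed. The first coordinate is a constant plus
$$\langle x_E,g_E\rangle+\Delta'\|h\|\,a .$$
Since $\Delta'\|h\|\le\frac12\sqrt{D/K}\le\sqrt{n/K}$, Lemma 2 applies. ∎

## B Proof of Theorem 2

Label noise can be generated from the public seed, so assume $\sigma=0$. Put
$$M=100\,dt\,e^{22L^2\rho},\qquad\eta=M^{-2L-3}.$$
Let $C'$ be a sufficiently large absolute constant. We choose the constant in $K$ so that
$$C'Ld\,e^{-K/12}\le\eta .\tag{2}$$

### B.1 The Hard Instance

Let $d_0=\lfloor d/r\rfloor$, $D_*=kt/(r\zeta)$ and $D=\lfloor D_*\rfloor$. By (1), $2m\le D\le d_0$. Also $t\ge2r$, because $\zeta\ge1$ and $k\le m$. With $\Delta$ as in Lemma 3, set
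$$\beta=\frac{k}{120LD_*},\qquad\lambda=\frac{\beta\Delta}{9K^{3/2}},\qquad s_\ell=\frac{\lambda^\ell}{12\sqrt{Kd_0}} .$$
Then $\beta\le1/240$. Since $\gamma=k/\sqrt{mD_*}$, we have $c\gamma/(LK^2)\le\lambda\le1/2$. For $a$ outside the range of Lemma 1, define $\pi_a$ by taking $\nu_a=\nu_0$.

Draw independent standard Gaussian vectors $g_0,\dots,g_L$ on the first $D$ coordinates, and write $g$ for the whole collection. Let $\bar u$ equal $1/(2\sqrt{d_0})$ on the first $d_0$ coordinates and zero elsewhere. Given $g$, each user independently draws
$$\theta=\bar u+s_0g_0+\sum_{\ell=1}^L\xi_\ell,\qquad \frac{\xi_{\ell,j}}{s_{\ell-1}\Delta}\sim\pi_{\lambda g_{\ell,j}/\Delta}\quad\text{independently for }\ell\in[L],\ j\in[D].$$
With probability $1-\beta$, the entry $\xi_{\ell,j}$ is drawn from the atom and equals $s_\ell g_{\ell,j}$. Otherwise we call it *overwritten*. Which entries are overwritten is independent of $g$. Thus $\theta=u+b$, where $u=\bar u+\sum_{\ell=0}^Ls_\ell g_\ell$ and $b$ is supported on the overwritten coordinates.

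To obtain rank $r$, split the users into $r$ groups whose sizes differ by at most one. Move the vectors of group $q$ to the $q$-th block of $d_0$ coordinates. The columns of $U$ are the $r$ copies of $u/\|u\|$, and $w_i=\|u\|e_q$ for users in group $q$.

**Lemma 4.** *With probability at least $1/2$, this instance satisfies A1 and A2 with $\mu=32$.*

*Proof.* Except with probability $2(L+1)De^{-K}$, all entries of $g$ are at most $\sqrt{2K}$ in absolute value. On this event $|\lambda g_{\ell,j}/\Delta|\le\beta/(6K)$, and the first $d_0$ entries of $u$ lie between $1/(4\sqrt{d_0})$ and $3/(4\sqrt{d_0})$. Therefore
$$\tfrac14\le\|u\|\le\tfrac34,\qquad\|U\|_{2,\infty}^2\le\frac9{d_0}\le\frac{18r}{d},\qquad\sum_iw_iw_i^{\mathsf T}\succeq\frac{\lfloor t/r\rfloor}{16}I\succeq\frac{t}{32r}I .$$
Every entry of $b$ is at most $\sum_{\ell\ge1}2Ks_{\ell-1}\Delta\le4Ks_0\Delta\le m^{-1/2}$ in absolute value.

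The support size of a column of $B$ is dominated by a binomial variable with mean at most $k/120$. That of a row is dominated by one with mean $L\lceil t/r\rceil\beta\le\zeta/60$. By (F3) in Appendix D, all sparsity constraints hold except with probability $(d+t)(dt)^{-3}$. When they hold, $\|b_i\|\le\sqrt{k/m}\le1$. ∎

The block assignment is known, and the columns of $X_i$ are exchangeable. So a protocol for this instance is equivalent to one for the instance in which every user uses the first block. We analyze the latter, without conditioning on the event of Lemma 4.

For $0\le p\le L$, let $P^{(p)}$ be the law of $Z=(X,X\theta)$, given $g$, when $g_{p+1},\dots,g_L$ are replaced by zero. It depends only on $g_0,\dots,g_p$. The true law is $P^{(L)}$. We write $P\psi=\int\psi\,dP$.

**Lemma 5.** *Fix $p\le p'\le L$, the vectors $g_0,\dots,g_{p-1}$, and a function $\psi$ with values in $[0,1]$. Then*
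$$\mathbb E_{g_p,\dots,g_L}\big|P^{(p')}\psi-P^{(p)}\psi\big|\le\eta .$$

*Proof.* At a cost of $2LDe^{-K}$, fix $g_{p+1},\dots,g_L$ with entries bounded by $\sqrt{2K}$. Pass from $P^{(p')}$ to $P^{(p)}$ in at most $LD$ steps. Each step changes the law of one entry $(\ell,j)$, with $\ell>p$, from some $\pi_a$ to $\pi_0$. By Lemma 1, $\kappa=\pi_a-\pi_0$ is flat.

Consider one step. Let $J$ be the set of overwritten coordinates at level $p$, with $J=\emptyset$ if $p=0$. By (F3),
$$\Pr(|J|>D/4)\le(4e\beta)^{D/4}\le e^{-D/4}.\tag{3}$$
By Jensen's inequality, we may move outside the absolute value the expectations over $J$, over the overwritten values at level $p$, and over all entries at other levels except $(\ell,j)$. Fix these variables and the restriction of $g_p$ to $J$.

The restriction $g'$ of $g_p$ to $G=[D]\setminus J$ is still standard Gaussian. For a fixed vector $v$,
$$\theta=v+s_p\big(g'+\lambda^{\ell-1-p}\Delta\,a'e_j\big),$$
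where $a'$ is integrated against $\kappa$. If $|J|\le D/4$, apply Lemma 3 to the function $(X,y)\mapsto\psi(X,Xv+s_py)$. The step therefore costs at most $Ce^{-K/12}+2e^{-D/4}$. Sum over the steps and use (2). ∎

### B.2 Removing One User

For $0\le\ell\le L$, let $\mathcal C_\ell$ be the class of $\ell$-update protocols of the given kind. In the aggregate case, we give these protocols noise variance $\ell/(2\rho)$ in each update. The protocol in Theorem 2 belongs to $\mathcal C_L$. A protocol in $\mathcal C_0$ posts only its seed.

**Lemma 6.** *Fix a protocol in $\mathcal C_\ell$, with $\ell\ge1$, and a user $i$. There is an experiment $Q$ that does not use $Z_i$ and generates a transcript $H_\ell$ and a function $\Lambda\ge0$. For all values of the other users' data, it has the following properties.*

1. *In the real protocol, $\Pr(H_\ell\in\mathcal E\mid Z_i=z)=\mathbb E_Q[\mathbf 1\{H_\ell\in\mathcal E\}\Lambda(z)]$ for all $z$ and $\mathcal E$.*
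2. *$\mathbb E_Q(\Lambda(z)-M)_+\le\eta$ for all $z$.*
3. *Under $Q$, $H_\ell$ is the transcript of a protocol in $\mathcal C_\ell$, and $\Lambda$ is determined by the transcript of a protocol in $\mathcal C_{\ell-1}$. Both protocols ignore $Z_i$.*

*Proof.* **Local case.** Let user $i$ draw its messages from the reference laws. Let $\Lambda(z)$ be the product of the $\ell$ densities for data $z$, evaluated at these messages. Then $\Lambda\le e^{L\rho}\le M$. The function $\Lambda$ depends only on $H_{\ell-1}$ and on the last message of user $i$. That message can be generated from $H_{\ell-1}$ and an enlarged seed.

**Aggregate case.** Split the noise in update $a$ as $N_a'+N_a''$, with variances $1/(2\rho)$ and $(\ell-1)/(2\rho)$. Put $O_a=\phi_{i,a}(Z_i,H_{a-1})+N_a'$. The update is then
$$O_a+\sum_{i'\ne i}\phi_{i',a}(Z_{i'},H_{a-1})+N_a''.$$
Under $Q$, replace the $O_a$ by independent $\mathcal N(0,I/(2\rho))$ vectors. With $\phi_a=\phi_{i,a}(z,H_{a-1})$, the likelihood ratio is
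$$\Lambda(z)=\prod_{a=1}^\ell\exp\big(2\rho\langle\phi_a,O_a\rangle-\rho\|\phi_a\|^2\big).$$
This gives property 1.

Successive conditioning gives $\mathbb E_Q\Lambda(z)^{q+1}\le e^{q(q+1)L\rho}$. For $q=4L+6$, this is at most $M^{q/2}$. Hence $\mathbb E_Q(\Lambda(z)-M)_+\le M^{-q}M^{q/2}=\eta$, which is property 2.

Under $Q$, the total noise $O_a+N_a''$ has variance $\ell/(2\rho)$. This gives the first half of property 3. For the second half, put $O_1,\dots,O_\ell$ in the public seed. The first $\ell-1$ updates are then equivalent to sums with noise $N_a''$, which form a protocol in $\mathcal C_{\ell-1}$. Its transcript determines $(H_{\ell-1},O_1,\dots,O_\ell)$, and hence $\Lambda$. ∎

### B.3 Inductive Step

For $1\le\ell\le L$, compare two runs of a protocol in $\mathcal C_\ell$. In the first, the users' data are independent given $g$, with laws $P^{(p_i)}$ for some indices $p_i\ge\ell-1$. In the second, all users have law $P^{(\ell-1)}$.

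Take the total variation distance between the two transcripts given $g$, and average it over $g$. Let $\delta_\ell$ be the supremum of this average over protocols and indices. Put $\delta_0=0$.

**Lemma 7.** $\delta_\ell\le M^{2\ell}\eta$.

*Proof.* Change the users' laws to $P^{(\ell-1)}$ one at a time. By properties 1 and 2, changing user $i$ costs at most
$$\eta+\mathbb E_g\mathbb E_Q\big|(P^{(p_i)}-P^{(\ell-1)})\min(\Lambda,M)\big| .$$
The integrand lies in $[0,M]$. By property 3, it is a function of $g$ and of a transcript $H'$ of a protocol in $\mathcal C_{\ell-1}$.

If $\ell\ge2$, generate $H'$ instead from users who all have law $P^{(\ell-2)}$. This changes the expectation by at most $M\delta_{\ell-1}$. If $\ell=1$, then $H'$ is only a seed and no change is needed.

In both cases, $(H',g_0,\dots,g_{\ell-2})$ is now independent of $(g_{\ell-1},\dots,g_L)$. Lemma 5 with $p=\ell-1$ bounds the expectation by $M\eta$. Therefore
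$$\delta_\ell\le t(\eta+M\eta+M\delta_{\ell-1})\le\tfrac12M^2(\eta+\delta_{\ell-1}),$$
and the claim follows by induction. ∎

### B.4 No User Can Estimate the Last Level

Let $\mathcal S_i$ be the event $\|\hat\theta_i-\theta_i\|\le s_L\sqrt D/10$. Lemma 6 gives $\Pr(\mathcal S_i)\le\eta+M\,Q(\mathcal S_i)$. Under $Q$, the transcript is independent of $(\theta_i,Z_i)$ given $g$. At a cost of $\delta_L$ in $Q(\mathcal S_i)$, generate the transcript from users with law $P^{(L-1)}$. It then does not involve $g_L$.

Let $J$ be the set of coordinates overwritten for user $i$ at level $L$. If $|J|\le D/4$, choose a subspace $E\subseteq\ker X_i\cap\mathbb R^{[D]\setminus J}$ of dimension $n=\lceil D/4\rceil$. Condition on everything except the projection of $g_L$ onto $E$.

This fixes $Z_i$ and $H_L$, and hence $\hat\theta_i$. On the other hand, $\theta_i$ is a fixed vector plus $s_L$ times a standard Gaussian on $E$. By (F6), (3) and (2), the event $\mathcal S_i$ has probability at most $e^{-n}+e^{-D/4}\le\eta$ in this experiment. Consequently,
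$$\Pr\Big(\bigcup_i\mathcal S_i\Big)\le t\big(\eta+M(\delta_L+\eta)\big)\le3tM^{2L+1}\eta\le1/M .$$

Conditional on the event of Lemma 4, this probability is at most $2/M\le1/(dt)$. So it is at most $1/(dt)$ for some fixed parameters that satisfy A1 and A2. Finally,
$$\frac{s_L\sqrt D}{10}=\frac{\lambda^L}{120}\sqrt{\frac{D}{Kd_0}},\qquad\frac D{d_0}\ge\frac{kt}{2\zeta d},\qquad\lambda\ge\frac{c\gamma}{LK^2}.$$
This proves Theorem 2. ∎

## C Proof of Theorem 1

Let $n$ be the batch size, and put $s=n/(\mu\log(dt))$ and $\alpha=\mu r\zeta/t$. The hypotheses give
$$s\ge C_0(r+k),\qquad\alpha\le k/s,\qquad\mu r/d\le1/s .$$
The constant $C_0$ is chosen large after $C_1,C_2,C_3$ below. The schedule of Algorithm 1 is
$$\epsilon_0=1,\qquad\tau_\ell=\frac{C_2(\epsilon_{\ell-1}+\sigma)}{\sqrt s},\qquad\epsilon_\ell=8\tau_\ell\sqrt{\alpha k}+2C_3\mathsf S .\tag{4}$$
Thus $\epsilon_\ell=\bar\gamma(\epsilon_{\ell-1}+\sigma)+2C_3\mathsf S$, where
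$$\bar\gamma=8C_2\sqrt{\alpha k/s}\le8C_2k/s\le1/4 .$$
It follows that $\epsilon_\ell\le1$, $\tau_\ell\le1/2$ and $\tau_\ell k/\sqrt s\le1/8$ for all $\ell$.

Write $f_i=Uw_i$ and $F=[f_1\cdots f_t]$. Call a projector $P$ of rank at most $r$ *$\epsilon$-good* if $\|P\|_{2,\infty}\le3/\sqrt s$ and, for each $i$, some $f_i'$ in its range satisfies
$$\|f_i-f_i'\|\le\epsilon,\qquad\|f_i-f_i'\|_\infty\le\epsilon/\sqrt s .$$
We show by induction that $P_\ell$ is $\epsilon_\ell$-good. Below, "with high probability" means with failure probability at most $(dt)^{-5}$. A union bound over users and updates then gives the probability in the theorem.

### C.1 Base Case

By A2, $\|f_i\|\le1$ and $\|f_i\|_\infty\le\sqrt{\mu r/d}\le1/\sqrt s$. So $P_0=0$ is $1$-good.

### C.2 Inductive Step

**Lemma 8.** *Suppose $P$ is $\epsilon$-good and $\epsilon\le1$. With high probability, $\mathsf{Fit}(P,\epsilon)$ on a fresh batch of user $i$ satisfies*
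$$\|\hat f-f_i'\|+\|\hat b-b_i\|\le C_1\big(\epsilon+\sigma\sqrt{(r+k)/s}\big).$$

*Proof.* For $T\subseteq[d]$ with $|T|\le3k$, let $I_T$ consist of the columns of $I$ indexed by $T$, and put $A_T=n^{-1/2}X[\hat U\ \ I_T]$. The Gram matrix of $[\hat U\ \ I_T]$ is within $3\sqrt{3k/s}$ of the identity. By (F1) and a union bound over $T$, with high probability $\|A_T^{\mathsf T}A_T-I\|\le1/4$ for every such $T$.

Write $n^{-1/2}y=Ax^*+\xi$, where $x^*=(\hat U^{\mathsf T}f_i',b_i)$ and $\xi=n^{-1/2}(X(f_i-f_i')+z)$. With high probability, $n^{-1/2}\|X(f_i-f_i')\|\le2\epsilon$ and each entry of each $n^{-1/2}A_T^{\mathsf T}z$ is at most $C\sigma/\sqrt s$ in absolute value. Hence
$$\max_T\|A_T^{\mathsf T}\xi\|\le C\big(\epsilon+\sigma\sqrt{(r+k)/s}\big).$$

Let $x,x^+$ be consecutive iterates, and let $T$ be the union of the sparse supports of $x$, $x^+$ and $x^*$. Let $\bar x$ be the result of the gradient step, restricted to the first block and to $T$. Thresholding is a nearest-point map, so $\|x^+-\bar x\|\le\|x^*-\bar x\|$. Therefore
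$$\|x^+-x^*\|\le2\|\bar x-x^*\|\le\tfrac12\|x-x^*\|+2\|A_T^{\mathsf T}\xi\| .$$
Iterate this inequality, starting from $\|x^*\|\le3$. ∎

**Lemma 9.** *Let $E$ be supported on the support of $B$, with entries at most $2\tau$ in absolute value, where $\tau k/\sqrt s\le1/8$. Let $\tilde U\tilde\Sigma\tilde V^{\mathsf T}$ be the top-$r$ singular value decomposition of $F+E$. Then:*

1. *The $r$-th and $(r+1)$-th squared singular values of $F+E$ differ by at least $t/(2\mu r)$.*
2. *$\|\tilde U\|_{2,\infty}\le2/\sqrt s$.*
3. *$\tilde U\tilde U^{\mathsf T}$ is $8\tau\sqrt{\alpha k}$-good.*

*Proof.* Put $\varsigma=\sqrt{t/(\mu r)}$, and let $V\in\mathbb R^{t\times r}$ contain the right singular vectors of $F$. By A2, $\sigma_r(F)\ge\varsigma$ and $\|V\|_{2,\infty}\le1/\varsigma$. The Schur test gives
$$\|E\|\le2\tau\sqrt{k\zeta}=2\tau\sqrt{\alpha k}\,\varsigma\le\varsigma/4 .$$
Weyl's inequality then gives claim 1, and also $\|\tilde\Sigma^{-1}\|\le4/(3\varsigma)$.

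Consider the identities
$$\tilde U=F\tilde V\tilde\Sigma^{-1}+E\tilde V\tilde\Sigma^{-1},\qquad\tilde V=F^{\mathsf T}\tilde U\tilde\Sigma^{-1}+E^{\mathsf T}\tilde U\tilde\Sigma^{-1}.$$
In each, the second term has norm at most $1/3$. So the first terms have norm at most $4/3$, and their columns lie in the ranges of $U$ and $V$ respectively.

Put $a=\sqrt s\,\|\tilde U\|_{2,\infty}$ and $a'=\varsigma\|\tilde V\|_{2,\infty}$. Taking row norms and using the sparsity of $E$,
$$a\le\tfrac43+\tfrac83\tau\alpha\sqrt s\,a'\le\tfrac43+\tfrac{a'}3,\qquad a'\le\tfrac43+\tfrac83\tfrac{\tau k}{\sqrt s}\,a\le\tfrac43+\tfrac a3 .$$
Hence $a,a'\le2$, which gives claim 2.

The second identity also gives $\|(I-VV^{\mathsf T})\tilde V\|\le1/3$, so $\|(V^{\mathsf T}\tilde V)^{-1}\|\le2$. Put $x_i=(V^{\mathsf T}\tilde V)^{-1}V^{\mathsf T}e_i$. Then $\|x_i\|\le2/\varsigma$ and
$$f_i=F\tilde Vx_i=\tilde U\tilde\Sigma x_i-E\tilde Vx_i .$$
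The last term has Euclidean norm at most $4\tau\sqrt{\alpha k}$. Its entries are at most $2\tau\zeta(2/\varsigma)^2=8\tau\alpha\le8\tau\sqrt{\alpha k/s}$. This gives claim 3. ∎

Now suppose $P_{\ell-1}$ is $\epsilon$-good, where $\epsilon=\epsilon_{\ell-1}$, and write $\tau=\tau_\ell$. Condition on the past and on fits that satisfy Lemma 8.

**Bias of the messages.** For user $i$, put $\hat\theta=\hat f+\hat b$. If $C_2$ is large, then
$$\|\hat\theta-\theta_i\|\le(C_1+1)(\epsilon+\sigma),\qquad\|\hat f-f_i\|_\infty\le\frac{(3C_1+1)(\epsilon+\sigma)}{\sqrt s}\le\frac\tau2 .$$
The vector in step 2 of Algorithm 1 is $v=\hat f+\operatorname{clip}_\tau(\theta_i+h-\hat f)$, where
$$h=\hat\theta-\theta_i+\tfrac1nX^{\mathsf T}(y-X\hat\theta).$$
Each $h_j$ is an average of $n$ independent centered variables with subexponential norm at most $C(\epsilon+\sigma)$. By (F2), $\Pr(|h_j|>\tau/2)\le(dt)^{-10}$ if $C_2$ is large.

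We always have $\|v-f_i\|_\infty\le2\tau$. So $\|v\|\le2\sqrt d$, and the projection in step 3 has no effect. If $b_{ij}=0$, clipping changes coordinate $j$ by at most $|h_j|\mathbf 1\{|h_j|>\tau/2\}$. By Cauchy–Schwarz, this has expectation at most $(dt)^{-5}$.

The matrix of conditional means of the vectors $v$ is therefore $F+E+E'$. Here $E$ is as in Lemma 9, and $E'$ has entries at most $(dt)^{-5}$.

**Fluctuation of the sum.** The vectors $v$ and $v'$ are conditionally independent. So $\sum_iv_iv_i'^{\mathsf T}$ has conditional mean $(F+E+E')(F+E+E')^{\mathsf T}$. Let $\hat\Sigma$ be $4d$ times the symmetrized noisy sum. Apply (F4) to the messages, and (F1) or (F2) to the Gaussian or Laplace noise. With high probability,
$$\|\hat\Sigma-(F+E)(F+E)^{\mathsf T}\|\le C(1+\chi)\,d\sqrt{t\log(dt)} .$$
By Lemma 9, (F5) and $r\sqrt n\le d$,
$$\|P_\ell-\tilde U\tilde U^{\mathsf T}\|\le C(1+\chi)\,\mu rd\sqrt{\log(dt)/t}\le C_3\mathsf S/\sqrt s .$$
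Hence $\|P_\ell\|_{2,\infty}\le3/\sqrt s$. The approximants from Lemma 9 have norm at most $2$, so applying $P_\ell$ moves them by at most $2C_3\mathsf S/\sqrt s$. Thus $P_\ell$ is $\epsilon_\ell$-good, which completes the induction.

**Final error.** From (4), $\epsilon_L\le\bar\gamma^L+2\bar\gamma\sigma+4C_3\mathsf S$. We also have $\bar\gamma\le C\mu\gamma\sqrt{L\log(dt)}$ and $\bar\gamma\le C\sqrt{k/s}$. One more application of Lemma 8 gives
$$\|\hat\theta_i-\theta_i\|\le(C_1+1)\epsilon_L+C_1\sigma\sqrt{(r+k)/s}$$
for every $i$. This proves Theorem 1. ∎

## D Useful Lemmas

These facts are standard; see Vershynin (2018) for background.

* **(F1)** For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$.
* **(F2, Bernstein)** An average of $n$ independent centered variables with subexponential norm at most $R$ exceeds $xR$ in absolute value with probability at most $2e^{-cn\min(x,x^2)}$.
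* **(F3, Chernoff)** A binomial variable $N$ satisfies $\Pr(N\ge x)\le(e\,\mathbb EN/x)^x$ for $x>\mathbb EN$.
* **(F4, bounded differences)** A sum of $t$ independent Euclidean vectors of norm at most $R$ lies within $CR\sqrt{t\log(2/\delta)}$ of its mean, with probability at least $1-\delta$.
* **(F5, Davis–Kahan)** Let $A,A'$ be symmetric, and suppose the $r$-th and $(r+1)$-th eigenvalues of $A$ differ by $\Gamma>0$. Then their top-$r$ eigenprojectors differ by at most $2\|A-A'\|/\Gamma$ in operator norm.
* **(F6)** For $g\sim\mathcal N(0,I_n)$ and any fixed $v$, $\Pr(\|g-v\|\le\sqrt n/5)\le(e/25)^{n/2}\le e^{-n}$. This follows by multiplying the volume of the ball by the maximum of the density.
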